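\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\TS}{\mathrm{TS}}

\title{When Public Information about Many Attributes\\ Helps Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the welfare effect of public information under monopoly be signed without knowing the distribution of tastes? With one-dimensional types, Kuwahara (2026) showed that the effect on consumers depends on the slope and curvature of the virtual type. We show that this dependence disappears when many attributes matter. Values are linear in a log-concave taste vector, and marginal cost is constant. Suppose tastes are independent and every attribute has a sufficiently small share in the variance of values. Then every increase in information weakly raises profit if the monopolist always serves less than half of the market. The corresponding thresholds are about $55.4\%$ for consumer surplus and $55.8\%$ for total surplus, and below about $70.9\%$ information cannot hurt both sides. These thresholds hold up to an arbitrarily small margin and cannot be raised. They also apply to arbitrarily correlated log-concave tastes, provided that output stays away from zero and the attributes vary in a typical subspace of sufficiently small proportional dimension.
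\end{abstract}

\section{Introduction}

Most public information about a product pleases some buyers more than others. A road test finds that a car is quieter and slower than expected. A report on a health plan praises its maternity care and criticizes its drug coverage. Such news changes the level of demand, and it also changes which consumers value the product most. The seller then adjusts its price to both changes.

Schlee (1996) found that the price adjustment can leave consumers worse off than they were without the news. Kuwahara (2026) determined when this cannot happen, for consumers who differ in a single type and are ranked in the same way in every state. In that model the monopolist always gains, and the test for consumers involves the second derivative of the type density. Two questions remain. What happens when news can reorder consumers? And can a regulator who does not know the fine shape of demand say anything at all?

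With few attributes, knowing how much the monopolist sells is of no help. Near any level of output, there is a market with two independent log-concave tastes in which disclosure hurts both the monopolist and consumers (Example~\ref{ex:two}).

With many attributes, output is essentially all one needs to know. We study values that are linear in a log-concave vector of tastes, with constant marginal cost. Suppose that tastes are independent and that no attribute accounts for more than a small share of the variance of values. Then every Blackwell improvement weakly raises producer surplus, consumer surplus, or total surplus whenever the fraction of consumers served stays, under all beliefs, below
\[
 q_{\PS}=\tfrac12,\qquad q_{\CS}\approx0.554,\qquad q_{\TS}\approx0.558,
\]
respectively. Below $q_*\approx0.709$, no improvement hurts both sides. Each statement holds up to a margin that vanishes with the largest variance share. Each fails above its threshold when uncertainty is rich enough and output is bounded away from one. The four numbers do not depend on the taste distribution, the prior, or the cost. They also reverse the one-dimensional ranking: consumers are guaranteed to gain in more markets than the monopolist is.

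Independence can be dropped. For every log-concave distribution of $n$ tastes, the same thresholds apply if output is bounded away from zero and the possible attribute vectors lie in a typical subspace. The dimension of the subspace may be a small fixed fraction of $n$, and the exceptional subspaces have exponentially small measure.

The intuition is that news has two components. Vertical news moves all values together. It helps the monopolist, and it helps consumers unless output is high. Horizontal news reorders consumers and disperses their values. With many attributes it helps consumers, and it helps the monopolist when the marginal buyer values the good more than the average consumer does. The size of each effect depends on how marginal buyers react to the news. We show that the relevant statistics of marginal buyers are approximately those of a normal population, even when the news concerns a single attribute for which tastes are far from normal.

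\paragraph{Related literature.}
We take the timing, the monotonicity question, and its reduction to convexity from Kuwahara (2026). That paper also proves a small-output guarantee whose bound depends on the type distribution. For many attributes, we obtain a bound that is both distribution-free and sharp. Farboodi, Haghpanah, and Shourideh (2025) characterize monotonicity for information that segments consumers. Ottaviani and Prat (2001) and Agrawal, Feng, and Tang (2026) study the seller's gain from public information when types are ordered. Board (2009) identifies the effect of reordering bidders in auctions. Sun (2011) and Smolin (2023) study a seller's own choice of which attributes to disclose.

Our two components of news correspond to the shifts and rotations of demand in Johnson and Myatt (2006); see also Lewis and Sappington (1994). Schmalensee (1984) studies monopoly with normally distributed values. The role of the one-half share in the seller's attitude toward dispersion is familiar from this literature. Our horizontal coefficients are comparative statics of the normal model, and our vertical coefficients are Kuwahara's expressions evaluated at the normal law. Our contribution is to prove that these coefficients govern all information policies in a large class of nonnormal markets. The log-concave characteristics model follows Caplin and Nalebuff (1991), and moments among marginal consumers also appear in Veiga and Weyl (2016).

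Typical projections of a high-dimensional log-concave law are nearly normal (Klartag, 2007; Eldan and Klartag, 2008; Klartag, 2026). Hall and Li (1993) and Leeb (2013) obtain related approximations of conditional moments. These results do not sign the value of information, which depends on second derivatives of the density and of the conditional moments at every posterior. Theorem~\ref{thm:correlated} supplies this control. Its proof combines the slicing theorem of Klartag and Lehec (2025) with the net argument of Milman (1971). For independent tastes we use the classical methods of Lindeberg replacement and exponential tilting.

The model is in Section~\ref{sec:model}, the theorems are in Section~\ref{sec:results}, and Section~\ref{sec:examples} illustrates them. The appendix contains the proofs.

\section{Model}\label{sec:model}

\subsection{Consumers and the Market State}

A monopolist with constant marginal cost $c$ faces a unit mass of consumers with unit demand and quasilinear utility. Each consumer privately knows a taste vector $\theta\in\R^n$, which has a log-concave density. The state $\omega$ is independent of tastes and is drawn from a full-support prior $\mu_0$ on a compact metric space $\Omega$. Values are
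\[
 v(\theta,\omega)=a(\omega)\cdot\theta+b(\omega),
\]
where the \emph{attribute vector} $a:\Omega\to\R^n$ and the function $b:\Omega\to\R$ are continuous. After an affine change of coordinates, $\theta$ is \emph{isotropic}: it has mean zero and identity covariance. Then $b$ is the mean of values, and the Euclidean norm $|a|$ is their standard deviation.

\subsection{Information}

An \emph{information policy} is a Markov kernel from states to public messages. Everyone sees the message, the monopolist posts a price, and consumers decide whether to buy. A message matters only through the posterior mean $(a,b)$ of $(a(\omega),b(\omega))$. This pair belongs to the compact convex set
\[
 K=\operatorname{conv}\{(a(\omega),b(\omega)):\omega\in\Omega\}.
\]
We assume $a\ne0$ on $K$. Let $L\subseteq\R^n$ be the span of the attribute vectors. Uncertainty is \emph{rich} if $\dim L\ge2$ and $K$ has nonempty interior in $L\times\R$.

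A function on $K$ is \emph{increasing in information} if garbling a policy, in the sense of Blackwell (1953), never raises its expectation.

\subsection{Pricing and Surplus}

Given $(a,b)$, write $N=a\cdot\theta+b-c$ for a consumer's value net of cost. The monopolist chooses a markup $r$ to maximize $r\Pp(N\ge r)$. Output and the three surpluses are
\[
 q=\Pp(N\ge r),\qquad \PS=rq,\qquad \CS=\E(N-r)_+,\qquad \TS=\PS+\CS.
\]
All four are zero if $\Pp(N>0)=0$.

\begin{lemma}[Monopoly markup]\label{lem:markup}
If $a\ne0$ and $\Pp(N>0)>0$, the optimal markup is unique and continuous in $(a,b)$. Output and the surpluses are continuous on $\{a\ne0\}$.
\end{lemma}

\subsection{Many Attributes}

Let $\chi(\xi)=\E e^{i\xi\cdot\theta}$. A subspace is \emph{$\delta$-normal} if every $\xi$ in it satisfies
\begin{equation}\label{eq:normal}
 \bigl|\chi(\xi)-e^{-|\xi|^2/2}\bigr|\le\delta(1+|\xi|)^{-12}.
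\end{equation}
For $0<\delta\le1/24$, the market is \emph{$\delta$-diffuse} if at least one of the following holds.
\begin{itemize}
\item[(I)] The tastes $\theta_1,\dots,\theta_n$ are independent, and $\max_k a_k^2\le\delta|a|^2$ on $K$.
\item[(C)] The subspace $L$ is $\delta$-normal.
\end{itemize}
Condition (I) caps each attribute's share in the variance of values. It allows all $n$ attributes to be uncertain and their levels to be arbitrarily correlated. Condition (C) allows correlated tastes, and Theorem~\ref{thm:correlated} shows that it holds for most subspaces of small proportional dimension.

\section{Results}\label{sec:results}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $R=(1-\Phi)/\phi$. By Lemma~\ref{lem:signs}, each of the equations
\[
 (1+x^2)R(x)^2=2,\qquad R(x)^2=2,\qquad R(x)^2+2xR(x)=2
\]
has exactly one negative root. Call these roots $x_{\CS}\approx-0.136$, $x_{\TS}\approx-0.146$, and $x_*\approx-0.551$, and set $x_{\PS}=0$. Applying $1-\Phi$ gives the thresholds
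\[
 q_{\PS}=\tfrac12,\qquad q_{\CS}\approx0.554,\qquad q_{\TS}\approx0.558,\qquad q_*\approx0.709.
\]

\begin{theorem}[Universal thresholds]\label{thm:main}
For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$, such that the following holds in every $\delta$-diffuse market and for each $W\in\{\PS,\CS,\TS\}$.
\begin{itemize}
\item[(a)] Suppose $q\le q_W-\varepsilon$ on $K$, and either \textup{(I)} holds or $q\ge\varepsilon$ on $K$. Then $W$ is increasing in information.
\item[(b)] Suppose uncertainty is rich and $q_W+\varepsilon\le q\le1-\varepsilon$ somewhere on $K$. Then $W$ is not increasing in information.
\end{itemize}
\end{theorem}

Part (a) holds whatever the public already knows. In particular, full disclosure maximizes $W$. Above the thresholds, the two sides at first object to different kinds of news. The next result says when a single disclosure can hurt both.

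\begin{theorem}[Mutual losses]\label{thm:mutual}
Let $w=1-2/(2-x_*R(x_*))\approx0.363$. For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$, such that the following holds in every $\delta$-diffuse market.
\begin{itemize}
\item[(a)] Suppose $q\le q_*-\varepsilon$ on $K$, and either \textup{(I)} holds or $q\ge\varepsilon$ on $K$. Then $\CS+w\,\PS$ is increasing in information. Hence more information cannot lower both expected surpluses.
\item[(b)] Suppose uncertainty is rich and $q_*+\varepsilon\le q\le1-\varepsilon$ somewhere on $K$. Then some policy gives strictly lower expected producer surplus and strictly lower expected consumer surplus than one of its garblings.
\end{itemize}
\end{theorem}

The following theorem makes both results applicable to every log-concave taste distribution in high dimension.

\begin{theorem}[Correlated tastes]\label{thm:correlated}
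For every $\delta>0$ there is $\eta>0$ with the following property. If $\theta\in\R^n$ is isotropic and log-concave and $1\le d\le\eta n$, then a uniformly random $d$-dimensional subspace is $\delta$-normal with probability at least $1-e^{-\eta n}$. The exponent $12$ in \eqref{eq:normal} may be replaced by any positive integer $m$, with $\eta$ then depending on $(\delta,m)$.
\end{theorem}

Thus, fix any state space and attribute map with $\dim L\le\eta n$. Then (C) holds for all but an exponentially small fraction of the rotations of the attributes relative to tastes.

To explain the thresholds, consider news that moves $(a,b)$ to $(a,b)\pm z(h,\beta)$ with equal probabilities, where $(h,\beta)\in L\times\R$. Its effect on expected $W$ is $z^2W''/2+o(z^2)$, where $W''$ is the second derivative in the direction $(h,\beta)$. Define the \emph{vertical} and \emph{horizontal} components of the news by
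\[
 \nu=\beta+(c-b)\frac{a\cdot h}{|a|^2},\qquad h^\perp=h-\frac{a\cdot h}{|a|^2}\,a.
\]
The rest of the news only rescales net values. Writing $R=R(x)$ and $p=2-xR$, define coefficients $V_W(x)$ and $H_W(x)$ by the following table.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|cc}
 W & V_W(x)/\phi(x) & H_W(x)/\phi(x)\\ \hline
 \PS & 1/p & xR\\
 \CS & [\,2-(1+x^2)R^2\,]/p^3 & [\,1+(1-xR)^2-R^2\,]/p\\
 \TS & [\,6-4xR-R^2\,]/p^3 & [\,2-R^2\,]/p
\end{array}
\]

\begin{proposition}[The value of news]\label{prop:news}
For every $\varepsilon>0$ there are $C_\varepsilon,\delta_\varepsilon>0$ with the following property. Take a $\delta$-diffuse market with $\delta\le\delta_\varepsilon$ and a point of $K$ with output $q=1-\Phi(x)\in[\varepsilon,1-\varepsilon]$. Then, for every $(h,\beta)\in L\times\R$ and $W\in\{\PS,\CS,\TS\}$,
\[
 \Bigl|\,|a|\,W''-V_W(x)\,\nu^2-H_W(x)\,|h^\perp|^2\Bigr|
 \le C_\varepsilon\,\delta^{1/3}\bigl(\nu^2+|h^\perp|^2\bigr).
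\]
\end{proposition}

The coefficients $V_{\PS}$ and $H_{\CS}$ are always positive. The monopolist's guarantee ends when $H_{\PS}$ turns negative, and the consumers' guarantee ends when $V_{\CS}$ does. The proposition does not require richness, so it also evaluates news in markets where only a few directions are uncertain.

When output is very small, marginal buyers lie in a tail that need not look normal. Under (I), a separate argument covers this range.

\begin{proposition}[Small output]\label{prop:small}
There are absolute constants $\bar\delta,\bar q>0$ such that, if \textup{(I)} holds with $\delta\le\bar\delta$, then $\PS''\ge0$ and $\CS''\ge0$ in every direction of $L\times\R$ at every point of $K$ with $0<q\le\bar q$.
\end{proposition}

The reason is that demand in the far tail is locally close to exponential. The markup then barely responds to news, and both sides share the gain from better purchase decisions.

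\section{Examples}\label{sec:examples}

\begin{example}[Comparable attributes]\label{ex:many}
Let the standardized tastes be independent, with any log-concave laws. Some may be uniform, others exponential, and others logistic. Suppose $a(\omega)\in[1,2]^n$ in every state. Once $n$ exceeds an absolute constant, all three surpluses are increasing in information if output never exceeds $0.49$. If uncertainty is rich and output always lies in $[0.51,0.55]$, consumer surplus and total surplus are increasing in information, but producer surplus is not. The latter pattern cannot occur in the model of Kuwahara (2026).
\end{example}

\begin{example}[Two attributes]\label{ex:two}
Fix $q_0\in(0,1)$ and $\varepsilon>0$. There is a market with two independent log-concave tastes and two equally likely states in which output is within $\varepsilon$ of $q_0$ under every belief, and full disclosure gives strictly lower producer surplus and consumer surplus than no disclosure. Log-concavity alone therefore supports no positive threshold in Theorem~\ref{thm:main} or~\ref{thm:mutual}.
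\end{example}

\section{Conclusion}

With one-dimensional types, the value of public information to consumers depends on the curvature of the virtual type. In diffuse log-concave markets, the fraction of consumers served takes its place. Subject to the stated margins, both sides gain from all information below one half, consumers gain below about $55.4\%$, and mutual losses begin at about $70.9\%$.

The results have two limitations. We have not computed how small $\delta$ must be for a given margin. And for correlated tastes we cover typical subspaces with output bounded away from zero, whereas for independent tastes neither restriction is needed.

\appendix
\section{Proofs}

Throughout, $C$ and $\kappa$ are positive absolute constants that may change from line to line, and $\gamma(\xi)=e^{-|\xi|^2/2}$. We use standard facts about log-concave laws (see Lov\'asz and Vempala, 2007, Section~5). They are preserved by affine maps, convolution, and exponential tilting. On the line, they have nondecreasing hazard rates. An isotropic log-concave density $g$ on $\R$ or $\R^2$ satisfies
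\begin{equation}\label{eq:lc}
 \kappa\,\mathbf 1\{|y|\le\kappa\}\le g(y)\le Ce^{-\kappa|y|}.
\end{equation}
We also use a consequence of Taylor's formula at $\pm\rho$. For $0<\rho\le1$,
\begin{equation}\label{eq:interp}
 |g|\le A\rho^3\text{ and }|g'''|\le A\text{ on }[-\rho,\rho]
 \quad\Longrightarrow\quad |g^{(j)}(0)|\le5A\rho\quad(j=0,1,2).
\end{equation}

\subsection{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:markup}]
For $y>0$, profit $y\Pp(N\ge y)$ is strictly log-concave in $y$ where it is positive. It is jointly continuous in $(a,b,y)$ and is at most $\min\{y,\E N^2/y\}$. The maximizer therefore exists and is unique, and the maximum theorem gives continuity wherever $\Pp(N>0)>0$. At the remaining points, continuity follows from $q\le\Pp(N>0)$ and $\TS\le\E N_+$.
\end{proof}

The next lemma is Kuwahara's convexity criterion, stated for several functions at once.

\begin{lemma}[Convexity criterion]\label{lem:convex}
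A continuous convex function on $K$ is increasing in information. If finitely many continuous functions all strictly violate midpoint convexity at the same two points of $K$, then one garbling of one policy strictly raises all their expectations.
\end{lemma}

\begin{proof}
The first claim is conditional Jensen's inequality. For the second, note that beliefs with bounded densities relative to $\mu_0$ generate a dense subset of $K$, by full support and continuity. We may therefore assume that the two points are generated by bounded densities $g_1,g_2$. For small $\alpha>0$, send message $j\in\{1,2\}$ with probability $\alpha g_j(\omega)$, and a third message otherwise. Merging the first two messages replaces the two points by their midpoint.
\end{proof}

\begin{lemma}[Products of characteristic functions]\label{lem:product}
There is an absolute $\kappa_0\in(0,1]$ such that the following holds with
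\[
 \psi(\tau)=(1+\kappa_0\tau^2)^{-1/2},\qquad \Lambda(\xi)=\sum_k\min\{1,\xi_k^2\}.
\]
If $\zeta$ has independent standardized log-concave coordinates and $Z$ is affine in $\zeta$ with $\E Z^2\le1$, then
\[
 \bigl|\E[Z^je^{i\xi\cdot\zeta}]\bigr|\le C\bigl(1+j\Lambda(\xi)\bigr)\prod_k\psi(\xi_k),\qquad j=0,1,2.
\]
If $\max_k\xi_k^2\le|\xi|^2/12$, then $\prod_k\psi(\xi_k)\le C(1+|\xi|)^{-12}$.
\end{lemma}

\begin{proof}
Let $\zeta_k$ have density $g$ and characteristic function $\chi_k$. By unimodality and \eqref{eq:lc}, $y^jg(y)$ has total variation at most $C$. Hence $|\chi_k^{(j)}(\tau)|\le C/|\tau|$ for $j\le2$. With $\zeta_k'$ an independent copy, the lower bound in \eqref{eq:lc} gives
\[
 1-|\chi_k(\tau)|^2=\E[1-\cos\tau(\zeta_k-\zeta_k')]\ge\kappa\min\{1,\tau^2\}.
\]
Also $|\chi_k'(\tau)|\le|\tau|$ and $|\chi_k''|\le1$. For small $\kappa_0$, these bounds imply
\[
 |\chi_k|\le\psi,\qquad |\chi_k'(\tau)|\le C\min\{1,|\tau|\}\psi(\tau),\qquad|\chi_k''|\le C\psi.
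\]
Write $Z=z_0+h\cdot\zeta$ with $z_0^2+|h|^2\le1$, and expand $Z^j$. The first claim follows from independence and $\sum_k|h_k|\min\{1,|\xi_k|\}\le\Lambda(\xi)^{1/2}$. For the second, concavity of the logarithm gives
\[
 \log(1+\kappa_0\xi_k^2)\ge\frac{12\xi_k^2}{|\xi|^2}\log\Bigl(1+\frac{\kappa_0|\xi|^2}{12}\Bigr).
\]
Sum over $k$.
\end{proof}

We identify the direction $(h,\beta)$ with the random variable $Z=h\cdot\theta+\beta$. Thus $W''$ is the second derivative at $z=0$ of the surplus $W[N+zZ]$ generated by net values $N+zZ$.

\begin{lemma}[Curvature with multidimensional tastes]\label{lem:curvature}
Suppose $a\neq0$, $q>0$, and, for some $M\ge1$,
\begin{equation}\label{eq:decay}
 |\E e^{i\tau(N+zZ)}|\le M|\tau|^{-12}\qquad(\tau\ne0,\ |z|\le1/M).
\end{equation}
Then the signed measures $\E[Z^j;N\in\mathrm dy]$, $j=0,1,2$, have $C^2$ densities $m_j$, and the surpluses are $C^2$ in $z$ near zero. Evaluate the $m_j$ and their derivatives at the optimal markup $r=q/m_0$, and put $\Delta=2m_0+rm_0'$. Then $\Delta\ge m_0>0$, and
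\begin{equation}\label{eq:curvature}
\begin{aligned}
 \dot r&=(m_1+rm_1')/\Delta,\\
 \ddot r&=\bigl[-(m_2'+rm_2'')+2(2m_1'+rm_1'')\dot r-(3m_0'+rm_0'')\dot r^2\bigr]/\Delta,\\
 \PS''&=-rm_2'+\Delta\dot r^2,\\
 \CS''&=m_2-2m_1\dot r+m_0\dot r^2-q\ddot r,
\end{aligned}
\end{equation}
where dots denote derivatives in $z$. In a $\delta$-diffuse market, \eqref{eq:decay} holds at every point of $K$ and in every direction of $L\times\R$.
\end{lemma}

\begin{proof}
For $|z|\le1/(2M)$ and $|\tau|\ge2M$, apply \eqref{eq:interp} to $s\mapsto\E e^{i\tau(N+zZ)+isZ}$ with $\rho=\tau^{-4}$ and $A=M+\E|Z|^3$. This gives $\E[Z^je^{i\tau(N+zZ)}]=O(\tau^{-4})$ for $j\le2$, uniformly in $z$. Now write
\[
 U(z,y)=\E(N+zZ-y)_+
 =\frac{\E(N+zZ-y)}2+\frac1\pi\int_0^\infty\frac{1-\E\cos\tau(N+zZ-y)}{\tau^2}\dd\tau.
\]
Each derivative $\partial_z^j\partial_y^l$ of the integrand with $j\le2$ and $j+l\le4$ is bounded near $\tau=0$ and is $O(\tau^{-2})$ at infinity, locally uniformly in $(z,y)$. Hence $U$, $U_y$, and $U_{yy}$ are $C^2$. At $z=0$, Fourier inversion gives
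\[
 U_{yy}=m_0,\qquad U_{zy}=-m_1,\qquad U_{zz}=m_2.
\]

Profit is $-yU_y$, and its derivative in $y$ is $G=-U_y-yU_{yy}$. The condition $G(0,r)=0$ reads $q=rm_0$. A nondecreasing hazard rate gives $m_0+rm_0'\ge0$, so $-G_y=\Delta\ge m_0>0$. By Lemma~\ref{lem:markup} and the implicit function theorem, the optimal markup $r(z)$ is $C^2$. Differentiating $G(z,r(z))=0$ twice gives the first two lines of \eqref{eq:curvature}. Differentiating $-r(z)U_y(z,r(z))$ and $U(z,r(z))$ twice gives the last two.

Under (C), \eqref{eq:decay} follows from \eqref{eq:normal}. Under (I), the variance shares of $a+zh$ are at most $1/12$ for small $z$, so Lemma~\ref{lem:product} applies.
\end{proof}

Two special cases will be used. Write $f=m_0$ and $p=2+rf'/f$. Substitution in \eqref{eq:curvature} gives
\begin{align}
 (m_1,m_2)=(f,f):&\quad \PS''=\frac fp,\qquad
 \CS''=\frac f{p^3}\Bigl[2-2\Bigl(\frac{rf'}f\Bigr)^2+\frac{r^2f''}f\Bigr];\label{eq:vertical}\\
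 (m_1,m_2)=(0,f):&\quad \PS''=-rf',\qquad
 \CS''=f+\frac{r(f'+rf'')}p.\label{eq:horizontal}
\end{align}
The bracket in \eqref{eq:vertical} equals Kuwahara's expression $\varphi'+r\varphi''$, where $\varphi$ is the virtual type.

Surplus is positively homogeneous in net values. Multiplying $N$ by $\lambda>0$ therefore divides $W''$ by $\lambda$. Moreover,
\[
 W[N+z(Z+\alpha N)]=(1+\alpha z)\,W\Bigl[N+\frac z{1+\alpha z}Z\Bigr],
\]
so adding a multiple of $N$ to $Z$ leaves $W''$ unchanged. We refer to these facts as \emph{homogeneity}.

\begin{lemma}[Normal approximation]\label{lem:approx}
In a $\delta$-diffuse market, let $(a,b)\in K$, $u=a/|a|$, and $X=u\cdot\theta$. Let $Z=\nu+h\cdot\theta$, where $h\in L$, $h\perp u$, and $\nu^2+|h|^2=1$. The densities of $\E[Z^j;X\in\mathrm dy]$ for $j=0,1,2$ differ from $\phi,\nu\phi,\phi$, respectively, by at most $C\delta^{1/3}$ on $\R$, and the same holds for their first two derivatives. Also,
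\[
 \sup_y|\Pp(X\le y)-\Phi(y)|\le C\delta^{1/3}.
\]
\end{lemma}

\begin{proof}
Put $g_\tau(s)=e^{is\nu}(\chi-\gamma)(\tau u+sh)$. As a function of $\tau$, $i^{-j}g_\tau^{(j)}(0)$ is the Fourier transform of the $j$th difference of densities. The claims about densities follow by inversion once we show
\begin{equation}\label{eq:jets}
 |g_\tau^{(j)}(0)|\le C\delta^{1/3}(1+|\tau|)^{-4},\qquad j=0,1,2.
\end{equation}

Under (C), orthogonality gives $|\tau u+sh|\ge|\tau|$, so $|g_\tau|\le\delta(1+|\tau|)^{-12}$. Third moments are bounded by \eqref{eq:lc}, so $|g_\tau'''|\le C$. Apply \eqref{eq:interp} with $\rho=\delta^{1/3}(1+|\tau|)^{-4}$.

Under (I), let $\chi_k$ be the characteristic function of $\theta_k$. Replacing the tastes by normal variables one at a time gives $g_\tau=\sum_kd_k\Psi_k$, where
\[
 d_k(s)=(\chi_k-\gamma)(\tau u_k+sh_k),\qquad
 \Psi_k(s)=e^{is\nu}\prod_{l<k}\gamma(\tau u_l+sh_l)\prod_{l>k}\chi_l(\tau u_l+sh_l).
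\]
Since $\Lambda(\tau u)\le\tau^2$ and $1/\psi(\tau u_k)\le1+|\tau|$, Lemma~\ref{lem:product} gives $|\Psi_k^{(j)}(0)|\le C(1+|\tau|)^{-9}$ for $j\le2$. The first two moments of $\theta_k$ match the normal ones, so for $j\le2$,
\[
 \sum_k|d_k^{(j)}(0)|\le C\sum_k|h_k|^j|\tau u_k|^{3-j}\le C\sqrt\delta\,(1+|\tau|)^3.
\]
Hence $|g_\tau^{(j)}(0)|\le C\sqrt\delta\,(1+|\tau|)^{-6}$, which implies \eqref{eq:jets}.

In both cases, $|g_\tau(0)|\le C\min\{\sqrt\delta,|\tau|^3\}\le C\delta^{1/3}|\tau|$. Together with \eqref{eq:jets}, this gives $\int|g_\tau(0)/\tau|\dd\tau\le C\delta^{1/3}$. The inversion formula for distribution functions gives the last claim.
\end{proof}

\begin{lemma}[Signs of the coefficients]\label{lem:signs}
The negative roots $x_{\CS},x_{\TS},x_*$ exist and are unique. Moreover:
\begin{itemize}
\item[(i)] $V_{\PS}$ and $H_{\CS}$ are positive everywhere, and $V_{\TS}>0$ for $x\ge x_{\TS}$.
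\item[(ii)] $H_{\PS}$, $V_{\CS}$, and $H_{\TS}$ have the signs of $x$, $x-x_{\CS}$, and $x-x_{\TS}$, respectively.
\item[(iii)] For $x>x_*$, both $V_{\CS}+wV_{\PS}$ and $H_{\CS}+wH_{\PS}$ are positive.
\item[(iv)] For $x<x_*$, some $\varrho>0$ makes both $V_{\PS}+\varrho H_{\PS}$ and $V_{\CS}+\varrho H_{\CS}$ negative.
\end{itemize}
\end{lemma}

\begin{proof}
The formula $R(x)=\int_0^\infty e^{-xs-s^2/2}\dd s$ shows that $R$ is log-convex with $R'<0<R''$. Put $t=-xR$. Then $p=2+t$, $R'=-(1+t)$, and $R''=R+xR'=-t'$. In particular, $t>-1$ and $t$ is strictly decreasing. Also, $R(0)^2=\pi/2$, and $R(x)/|x|\to\infty$ as $x\to-\infty$.

The claims about $V_{\PS}$, $H_{\PS}$, and $H_{\TS}$ follow at once. If $R^2\le2$, then $6+4t-R^2\ge4(1+t)>0$. The numerator of $H_{\CS}/\phi$ is $1+(R')^2-R^2$. Its derivative is $2x(R')^2$, so its minimum is $2-\pi/2>0$. The function $(1+x^2)R^2$ decreases strictly from $\infty$ to $\pi/2$ on $x\le0$. On $[0,1/2]$ it is at most $5\pi/8<2$. For $x\ge1/2$ it is below $2$, because $xR<1$ and $R\le R(1/2)<1$. This proves (i) and (ii).

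Let $D=2+2t-R^2=-2R'-R^2$. Then $D(0)>0$, and $D\to-\infty$ as $x\to-\infty$. At any zero of $D$ we have $D'=-xR^2$. Hence $D$ has a single negative zero $x_*$, with $D<0$ below it and $D>0$ on $(x_*,0]$. Note that $w=t/p$ at $x_*$, so $0<w<1$.

For $x\ge0$, (iii) follows from (i) and (ii). For $x_*<x<0$, we have $t/p<w$, and so
\[
 p^3(V_{\CS}+wV_{\PS})/\phi=D+p^2(w-t/p)>0.
\]
Next, $J=p(H_{\CS}+wH_{\PS})/\phi=2-R^2+(1-w)tp$ vanishes at $x_*$, and
\[
 J'=2(1+t)R\,\bigl[1-(1-w)R''/R\bigr].
\]
On $x<0$, the ratio $R''/R=1+|x|(-R'/R)$ is strictly decreasing by log-convexity. At $x_*$ it equals $1+t/2=1/(1-w)$. Thus $J'>0$ and $J>0$ on $(x_*,0)$, proving (iii).

For $x<x_*$ and $\varrho=1/(tp)$,
\[
 V_{\PS}+\varrho H_{\PS}=0,\qquad
 V_{\CS}+\varrho H_{\CS}=\phi D\Bigl(\frac1{p^3}+\frac1{tp^2}\Bigr)<0.
\]
Since $H_{\PS}<0$ there, a slightly larger $\varrho$ proves (iv).
\end{proof}

\subsection{Main Results}

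\begin{proof}[Proof of Proposition~\ref{prop:news}]
Subtracting $(a\cdot h/|a|^2)N$ from $Z$ leaves $\nu+h^\perp\cdot\theta$. If this is zero, then $W''=0$. Otherwise, by homogeneity and rescaling $Z$, we may assume
\[
 |a|=1,\qquad Z=\nu+h^\perp\cdot\theta,\qquad \nu^2+|h^\perp|^2=1.
\]
Let $\hat x$ be the marginal buyer's value of $a\cdot\theta$, so that $\Pp(a\cdot\theta\ge\hat x)=1-\Phi(x)$. For $\delta$ small in terms of $\varepsilon$, Lemma~\ref{lem:approx} gives $|\hat x-x|\le C_\varepsilon\delta^{1/3}$. The same lemma shows that the values and first two derivatives of $(m_0,m_1,m_2)$ at $r$ are within $C_\varepsilon\delta^{1/3}$ of those of $(\phi,\nu\phi,\phi)$ at $x$. Consequently, $r=q/m_0$ is within $C_\varepsilon\delta^{1/3}$ of $R(x)$.

The expressions in \eqref{eq:curvature} are polynomials in these quantities and $1/\Delta$, and $\Delta\ge m_0$ is bounded below in terms of $\varepsilon$. Replacing the quantities by their normal counterparts therefore changes $W''$ by at most $C_\varepsilon\delta^{1/3}$, after enlarging $C_\varepsilon$. At
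\[
 (m_0,m_1,m_2)=\bigl(\phi,\ \nu\phi,\ (\nu^2+|h^\perp|^2)\phi\bigr),
\]
formula \eqref{eq:curvature} gives $\nu^2$ times \eqref{eq:vertical} plus $|h^\perp|^2$ times \eqref{eq:horizontal}, with $f=\phi$ and $r=R$. Substituting $\phi'=-x\phi$ and $\phi''=(x^2-1)\phi$ gives the first two rows of the table. The third row is their sum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Suppose the claim fails. Then there is a sequence of markets satisfying (I) with $\delta\to0$, points with $0<q\to0$, and directions $Z$ with $\min\{\PS'',\CS''\}<0$. All limits below are along this sequence. Normalize $|a|=1$, and let $x$ be the marginal buyer's value of $a\cdot\theta$. By Lemma~\ref{lem:approx}, $x\to\infty$.

\emph{Step 1: tilting.} Since $x>0$ and $q>0$, the point $x$ is interior to the support of $a\cdot\theta$. An integrable log-concave function decays exponentially, so the Laplace transform of $a\cdot\theta$ has an open domain. The means of its exponential tilts therefore fill the interior of the support (Barndorff-Nielsen, 1978, Chapters~8--9). Choose $\lambda>0$ so that $X=\lambda(a\cdot\theta-x)$ has mean zero under $\mathrm d\tilde\Pp\propto e^X\mathrm d\Pp$.

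We have $\lambda\to\infty$. Indeed, along a subsequence with bounded $\lambda$, we would have $\max_k|\lambda a_k|\to0$. By \eqref{eq:lc}, this gives $|\tilde\E\theta_k|\le C\lambda|a_k|$, and hence $x\le C\lambda$, a contradiction.

Under $\tilde\Pp$, the tastes remain independent and log-concave. After reordering and changing signs, write $X=s\cdot\zeta$, where the $\zeta_k$ are the restandardized tastes and $s_1\ge s_2\ge\dots\ge0$. We claim that $\Lambda(s)\to\infty$.

Let $g$ be the density of one taste, and let $\tilde g(y)\propto e^{ty}g(y)$. By \eqref{eq:lc} and unimodality, $g\ge\kappa g(y)$ on the interval of length $\kappa/(1+|t|)$ that starts at $y$ and points toward zero. The factor $e^{ty}$ varies by a bounded ratio on this interval. Integrating $\tilde g$ over it gives $\tilde g(y)\le C(1+|t|)$. Hence $\tilde g$ has standard deviation at least $\kappa/(1+|t|)$. Taking $t=\lambda a_k$ yields
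\[
 \Lambda(s)\ge\kappa\sum_k\min\{1,\lambda^2a_k^2\}\ge\kappa\min\{1/\delta,\lambda^2\}\to\infty.
\]

\emph{Step 2: the tilted moments are flat.} By homogeneity, replace $N$ by $\lambda N$, so that $N=r+X$. Subtract a multiple of $N$ from $Z$ so that $\tilde\E[ZX]=0$. The result is nonzero, since otherwise both second derivatives would vanish. Rescale it so that $\tilde\E Z^2=1$. Let $\mu_j$ be $|s|$ times the density of $\tilde\E[Z^j;X\in\mathrm dy]$.

If $Z$ is not constant, write $Z=z_0+z_1Y$ with $Y$ standardized under $\tilde\Pp$ and $z_0^2+z_1^2=1$. The pair $(X/|s|,Y)$ has an isotropic log-concave density $g$ on $\R^2$, and
\[
 \mu_j(y)=\int(z_0+z_1y')^j\,g(y/|s|,y')\dd y'
\]
for almost every $y$. By \eqref{eq:lc} and continuity of $\mu_j$,
\begin{equation}\label{eq:mu}
 \mu_0(0)\ge\kappa,\qquad\mu_2(0)\ge\kappa,\qquad|\mu_j(0)|\le C\quad(j=0,1,2).
\end{equation}
If $Z$ is constant, the one-dimensional case of \eqref{eq:lc} gives the same bounds.

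Now split the product in Lemma~\ref{lem:product} into odd and even indices. The odd indices carry at least half of $|s|^2$, so
\[
 \prod_{k\text{ odd}}\psi(\tau s_k)\le(1+\kappa_0\tau^2|s|^2/2)^{-1/2}\le\frac C{|s||\tau|}.
\]
Let $P(\tau)$ be the product over even indices. For every $\tau$, these indices contribute at least $(\Lambda(\tau s)-1)/2$ to $\Lambda(\tau s)$. The inequalities $\psi(t)\le e^{-\kappa\min\{1,t^2\}}$ and $\psi(\tau s_k)\le\psi(\tau)^{\min\{1,s_k^2\}}$ therefore give, respectively,
\[
 (1+\Lambda(\tau s))P(\tau)^{1/2}\le C,\qquad P(\tau)^{1/2}\le\psi(\tau)^{(\Lambda(s)-1)/4}.
\]
By Lemma~\ref{lem:product} and Fourier inversion, for $j\le2$ and $l\in\{1,2\}$,
\begin{equation}\label{eq:flat}
 \sup_y|\mu_j^{(l)}(y)|\le C\int_\R|\tau|^{l-1}\psi(\tau)^{(\Lambda(s)-1)/4}\dd\tau\longrightarrow0.
\end{equation}

\emph{Step 3: curvature.} Undoing the tilt gives $m_j(r+y)=Ae^{-y}\mu_j(y)$, where $A=\E e^X/|s|>0$. By \eqref{eq:flat}, at the optimal markup,
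\[
 (m_j,m_j',m_j'')/A=\mu_j(0)\,(1,-1,1)+o(1),\qquad
 \frac qA=\int_0^\infty e^{-y}\mu_0(y)\dd y=\mu_0(0)+o(1).
\]
With \eqref{eq:mu}, this gives $r\to1$ and $\Delta/A=\mu_0(0)+o(1)$. Formula \eqref{eq:curvature} then gives $\dot r\to0$ and $\ddot r\to0$, and
\[
 \PS''/A=\mu_2(0)+o(1),\qquad\CS''/A=\mu_2(0)+o(1).
\]
Both are eventually positive by \eqref{eq:mu}, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:news} with $\varepsilon'=\min\{\varepsilon/2,\bar q\}$, and take $\delta\le\bar\delta$.

(a) By Lemma~\ref{lem:signs}, $V_W$ and $H_W$ have positive minima over outputs in $[\varepsilon',q_W-\varepsilon]$. For $\delta$ small in terms of $\varepsilon$, we get $W''\ge0$ in every direction at those outputs. Under (I), Proposition~\ref{prop:small} covers all smaller positive outputs. Thus, on any segment in $K$, the function $W$ is locally convex wherever $q>0$. It attains its minimum, zero, wherever $q=0$. So it is continuous and has a local supporting line at every interior point of the segment, which makes it convex. Lemma~\ref{lem:convex} applies.

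(b) By continuity, some interior point of $K$ has output in $[q_W+\varepsilon/2,1-\varepsilon/2]$. On this range, one of $V_W$ and $H_W$ is bounded above by a negative constant. Since $\dim L\ge2$, every pair $(\nu,|h^\perp|)$ is attained by a direction in $L\times\R$. For small $\delta$, some direction therefore has $W''<0$. Midpoint convexity fails on a short segment in $K$, and Lemma~\ref{lem:convex} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mutual}]
For (a), repeat the preceding proof of (a) with $W=\CS+w\,\PS$, using Lemma~\ref{lem:signs}(iii). For (b), the continuous function
\[
 x\longmapsto\min_{0\le\alpha\le1}\ \max_{W\in\{\PS,\CS\}}\bigl[\alpha V_W(x)+(1-\alpha)H_W(x)\bigr]
\]
is negative for $x<x_*$ by Lemma~\ref{lem:signs}(iv). It is therefore bounded away from zero over outputs in $[q_*+\varepsilon/2,1-\varepsilon/2]$. For small $\delta$, Proposition~\ref{prop:news} gives an interior point of $K$ and a single direction with $\PS''<0$ and $\CS''<0$. Apply Lemma~\ref{lem:convex} to the two surpluses together.
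\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correlated}]
We use three known results.
\begin{itemize}
\item \emph{Slicing.} There is an absolute $C_*\ge1$ such that every isotropic log-concave density $g$ on $\R^n$ is at most $C_*^n$. This is the bound $g(0)\le C^n$ of Klartag and Lehec (2025), combined with $\sup g\le e^ng(0)$ (Fradelizi, 1997).
\item \emph{Thin shell.} There is a universal sequence $\epsilon_n\to0$ such that $\E\bigl||\theta|/\sqrt n-1\bigr|\le\epsilon_n$ for every isotropic log-concave $\theta\in\R^n$ (Klartag, 2007).
\item \emph{L\'evy's inequality.} If $u$ is uniform on the unit sphere of $\R^n$ and $F$ is $1$-Lipschitz, then $\Pp(|F(u)-\E F(u)|>t)\le Ce^{-\kappa nt^2}$.
\end{itemize}
Realize the subspace as a uniformly random rotation of $\R^d$. Each fixed unit vector of $\R^d$ then becomes a uniform unit vector $u$ of $\R^n$. Note that $\chi$ is $1$-Lipschitz and that $n\ge1/\eta$. Put $l=m+1$.

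\emph{Step 1: high frequencies.} Let $k=\lceil n/(8l)\rceil$. The sum of $k$ independent copies of $\theta$ is log-concave with covariance $kI$, so its density is at most $C_*^nk^{-n/2}$. Plancherel's identity gives
\[
 \int_{\R^n}|\chi|^{2k}\le(2\pi C_*)^nk^{-n/2}.
\]
Fix $T\ge5$, $\rho=T^{-l}$, and $\tau\ge T$. If $|\chi(\tau u)|>2\rho$, then $|\chi(\tau'u)|>\rho$ for all $\tau'\in[\tau,\tau+\rho]$. The unit ball contains a cube of volume $(2/\sqrt n)^n$, so polar coordinates give
\[
 \int_{\R^n}|\chi|^{2k}\ge(2/\sqrt n)^n\,T^{n-1}\rho^{2k+1}\,\Pp(|\chi(\tau u)|>2\rho).
\]
Since $l(2k+1)\le n/4+3l$, we obtain
\[
 \Pp(|\chi(\tau u)|>2\rho)\le B^nT^{1+3l-3n/4},\qquad B=\pi C_*\sqrt{8l}.
\]

The shell $T\le|\xi|\le2T$ in $\R^d$ has a $\rho$-net with at most $(1+4T/\rho)^d\le T^{(l+2)d}$ points. If $\eta\le1/(16l+12)$, then $(l+2)d+1+3l\le n/4$. Hence $|\chi|\le3T^{-l}$ on the rotated shell, except with probability at most $B^nT^{-n/2}$. Sum over $T=2^jT_0$, $j\ge0$, where $T_0=(2eB)^2$. With probability at least $1-e^{-n}$, every $\xi$ in the subspace with $|\xi|\ge T_0$ satisfies
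\[
 |\chi(\xi)|\le3\,(2/|\xi|)^{m+1}.
\]
On this event, $|\chi(\xi)-\gamma(\xi)|\le\delta(1+|\xi|)^{-m}$ for $|\xi|\ge T_1$, where $T_1$ depends only on $(\delta,m)$.

\emph{Step 2: low frequencies.} Now put $\rho=\delta(1+T_1)^{-m}/4$, and let $0\le\tau\le T_1$. Let $G$ be a standard normal vector in $\R^n$, with $\theta$, $G$, and $u$ independent. Rotation invariance gives $\E\chi(\tau u)=\E e^{i\tau|\theta|u_1}$ and $e^{-\tau^2/2}=\E e^{i\tau|G|u_1}$. Since $\E|u_1|\le n^{-1/2}$, the thin-shell bound gives
\[
 |\E\chi(\tau u)-e^{-\tau^2/2}|\le2T_1\epsilon_n\le\rho
\]
when $\eta$ is small. By L\'evy's inequality, $|(\chi-\gamma)(\tau u)|>2\rho$ has probability at most $Ce^{-\kappa n\rho^2/T_1^2}$. Take a $\rho$-net of the ball of radius $T_1$ in $\R^d$, and note that $\chi-\gamma$ is $2$-Lipschitz. It follows that $|\chi-\gamma|\le4\rho$ on the rotated ball, except with probability at most
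\[
 C(1+2T_1/\rho)^d\,e^{-\kappa n\rho^2/T_1^2}.
\]
For $\eta$ small in terms of $(\delta,m)$, this probability plus $e^{-n}$ is at most $e^{-\eta n}$.
\end{proof}

\subsection{Verification of the Examples}

\begin{proof}[Verification of Example~\ref{ex:many}]
Every posterior attribute vector lies in $[1,2]^n$, so (I) holds with $\delta=4/n$. Apply Theorem~\ref{thm:main} with $\varepsilon=0.003$.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:two}]
Put $k=q_0(1-q_0)$. Consider the log-concave density equal to $ke^{q_0y}$ for $y<0$ and $ke^{-(1-q_0)y}$ for $y\ge0$. It puts mass $q_0$ on $y>0$, and its slope jumps by $-k$ at zero. Let $f$ be its convolution with a centered normal density of standard deviation $\sigma$, and let $Y$ have density $f$. Fix $y_0$ with $\Phi(y_0)<q_0$. At $y=\sigma y_0$, as $\sigma\downarrow0$,
\[
 \Pp(Y\ge y)\to q_0,\quad f(y)\to k,\quad f'(y)\to k\,(q_0-\Phi(y_0))>0,\quad \sigma f''(y)\to-k\phi(y_0).
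\]

Let $\theta_1$ be $Y$ standardized, and let $\theta_2$ be an independent standard normal variable. Set $r=\Pp(Y\ge y)/f(y)$, $N=Y-y+r$, and $Z=\theta_2$. The markup $r$ satisfies the first-order condition, so it is optimal by log-concavity. The normal convolution ensures \eqref{eq:decay}, and independence gives $m_1=0$ and $m_2=m_0$. As $\sigma\downarrow0$, both $r$ and $p=2+rf'/f$ have finite positive limits, while $f''\to-\infty$. By \eqref{eq:horizontal}, $\PS''<0$ and $\CS''<0$ for small $\sigma$.

Fix such a $\sigma$ with $|\Pp(Y\ge y)-q_0|<\varepsilon/2$, and let the two states have net values $N\pm z\theta_2$. For small $z>0$, output is within $\varepsilon$ of $q_0$ under every belief, and disclosure strictly lowers both surpluses.
\end{proof}

\section*{References}
\begingroup
\footnotesize
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Agrawal, S., Y. Feng, and W. Tang (2026). Simple and robust quality disclosure: The power of quantile partition. arXiv:2602.01066.

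Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley.

Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24.

Board, S. (2009). Revealing information in auctions: The allocation effect. \emph{Economic Theory} 38.

Caplin, A., and B. Nalebuff (1991). Aggregation and imperfect competition: On the existence of equilibrium. \emph{Econometrica} 59.

Eldan, R., and B. Klartag (2008). Pointwise estimates for marginals of convex bodies. \emph{Journal of Functional Analysis} 254.

Farboodi, M., N. Haghpanah, and A. Shourideh (2025). Good data and bad data: The welfare effects of price discrimination. arXiv:2502.03641.

Fradelizi, M. (1997). Sections of convex bodies through their centroid. \emph{Archiv der Mathematik} 69.

Hall, P., and K.-C. Li (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{Annals of Statistics} 21.

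Johnson, J. P., and D. P. Myatt (2006). On the simple economics of advertising, marketing, and product design. \emph{American Economic Review} 96.

Klartag, B. (2007). A central limit theorem for convex sets. \emph{Inventiones Mathematicae} 168.

Klartag, B. (2026). Revisiting the Bobkov--Chistyakov--G\"otze theorem on approximately Gaussian marginals. arXiv:2610.16740.

Klartag, B., and J. Lehec (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geometric and Functional Analysis} 35; arXiv:2412.15044.

Kuwahara, K. (2026). When public information helps consumers. arXiv:2601.04942.

Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. \emph{Annals of Statistics} 41.

Lewis, T. R., and D. E. M. Sappington (1994). Supplying information to facilitate price discrimination. \emph{International Economic Review} 35.

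Lov\'asz, L., and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms} 30.

Milman, V. D. (1971). A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. \emph{Functional Analysis and Its Applications} 5.

Ottaviani, M., and A. Prat (2001). The value of public information in monopoly. \emph{Econometrica} 69.

Schlee, E. E. (1996). The value of information about product quality. \emph{RAND Journal of Economics} 27.

Schmalensee, R. (1984). Gaussian demand and commodity bundling. \emph{Journal of Business} 57.

Smolin, A. (2023). Disclosure and pricing of attributes. \emph{RAND Journal of Economics} 54.

Sun, M. (2011). Disclosing multiple product attributes. \emph{Journal of Economics \& Management Strategy} 20.

Veiga, A., and E. G. Weyl (2016). Product design in selection markets. \emph{Quarterly Journal of Economics} 131.

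\endgroup

\end{document}
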